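# Optimal OOD Generalization Bounds for Input-Robust Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. (2021) bounded the out-of-distribution (OOD) generalization error, over a Wasserstein ball, of any model whose loss varies by at most $\epsilon$ on average near the training samples. We determine the best possible bound of this kind, up to absolute constants, for every norm and Wasserstein order and every nondegenerate compact support. For losses in $[0,1]$, $\infty$-Wasserstein shifts and constant confidence, the worst-case error exceeds $\epsilon$ by a quantity of order
$$\min\Big\{1,\ \sqrt{\tfrac{N+\epsilon\Lambda}{n}}+\tfrac{\Lambda}{n}\Big\}.$$
Here $N$ is the largest number of disjoint robustness balls. The number $\Lambda$ is the largest number of points that can each be shifted out of the robustness balls of all the others. Both are at most the covering number used in earlier bounds and can be exponentially smaller. In the upper bound, both may be evaluated on the training set. We also obtain a $1/n$ rate for adversarial training, and the exact exponent of the input dimension in the $\ell_\infty$ setting of Yi et al.

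## 1 Introduction

A model is often deployed on data whose distribution differs slightly from the training distribution. Yi et al. (2021) measured this difference by a Wasserstein distance and showed that robustness on the training set controls the risk under all small shifts. Their main theorem concerns a loss in $[0,M]$ that varies by at most $\epsilon$, on average, over $\ell_\infty$-balls of radius $2r$ around $n$ samples. With probability $1-\theta$, it bounds the OOD generalization error under $\mathsf W_\infty$-shifts of size $r$ by
$$\epsilon+M\sqrt{\frac{K\log 2+2\log(1/\theta)}{n}}.\tag{1}$$
Here $K$ is the size of a partition of the support into cells of diameter $r$. They estimate it by $(2d_0)^{2D/r^2+1}$, where $d_0$ is the dimension and $D$ the $\ell_1$-diameter. A companion theorem treats $\mathsf W_2$. Neither bound involves the model class, which makes them attractive for very large models.

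We ask what the best class-free bound is. The answer separates two sources of error that a partition merges. First, the loss may take different values on clusters whose robustness balls do not meet. This costs $\sqrt{N/n}$, where $N$ is a packing number at *twice* the robustness radius. Second, a shift may carry data to places that few robustness balls reach. This is governed by a different quantity $\Lambda$, and it costs only $\sqrt{\epsilon\Lambda/(Mn)}+\Lambda/n$.

Theorems 1 and 2 prove the upper bounds, with no factors of $\log n$ and with both quantities evaluated on the sample. Theorem 3 proves matching lower bounds on every support whose diameter exceeds twice the robustness radius. For $\mathsf W_\infty$ the match holds even after $\epsilon$ is subtracted. For $\mathsf W_p$ with $p<\infty$ it holds for the total error.

We then draw two consequences. The sampling term in the risk bound for adversarial training improves from $1/\sqrt n$ to $1/n$. In the setting of (1), the optimal powers of $d_0$ are $\lfloor D/(8r)\rfloor$ for $N$ and $\lfloor D/(2r)\rfloor$ for $\Lambda$, whenever $D/(2r)$ is not an integer.

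**Notations.** We fix a norm $\|\cdot\|$ on $\mathbb R^{d_0}$ and write $B(x,s)$ for its closed balls. For $1\le p\le\infty$, $\mathsf W_p(P,Q)$ is the minimum, over couplings $(X,Y)$ of $P$ and $Q$, of the $L^p$-norm of $\|X-Y\|$. We write $Pf=\int f\,dP$. The packing number $\Pi(A,s)$ is the largest number of points of $A$ with pairwise distances greater than $s$. The letter $C$ and the relations $\lesssim,\gtrsim,\asymp$ involve only absolute constants. Logarithms are natural.

## 2 Related Work

**Robustness and Generalization.** The partition argument behind (1) is due to Xu and Mannor (2012). For in-distribution error, Kawaguchi et al. (2022) replaced $K$ by the number of occupied cells times $\log(K/\theta)$. Than et al. (2024) combined this with the robustness of individual cells. These bounds depend on a partition fixed in advance. Ours use no partition, and our lower bounds apply to every argument that uses only input-robustness.

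**OOD Generalization.** Guarantees for Wasserstein-robust learning usually depend on the complexity of the loss class (Sinha et al., 2018; Gao, 2023). The certificates of Campi et al. (2025) and Xu et al. (2026) use held-out data or a compression property of the learner. We assume none of these. Training at a larger radius than the one tested also appears in tolerant robust learning (Ashtiani et al., 2023), which concerns learning a given class.

**Partial Concept Classes.** Label $x$ by $1$ if $B(x,r)$ meets a set $A$, and by $0$ if the larger robustness ball around $x$ misses $A$. As $A$ varies, this gives a partial concept class (Alon et al., 2021) whose VC dimension is our $\Lambda$. The log-free chaining results of Alon et al. (2026) and Zou (2026) therefore lead to a remainder $\sqrt{\Lambda/n}$. This is the strongest bound we know how to extract from earlier work. Theorem 1 replaces $\Lambda$ in it by $N+\epsilon\Lambda/M+\Lambda^2/n$, which Theorem 3 shows to be optimal. Our proof does not use those results, but it shares their strategy of chaining approximations to a partial concept.

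**Proof Techniques.** We use the leave-one-out argument of Haussler et al. (1994). Similar arguments appear for intersection-closed classes (Hanneke, 2016) and for the missing mass in metric spaces (Maurer, 2022). We also use information-theoretic decoupling and chaining (Xu and Raginsky, 2017; Asadi et al., 2018), and conditioning on a rare event as in Csiszár (1984). The new step is to run two coupled approximations, one for $N$ and one for $\Lambda$, and to switch between them at the right sample size.

## 3 Two Geometric Quantities Control OOD Generalization

### 3.1 Input-Robust Models Have a Small Remainder

Let $S=(x_1,\dots,x_n)$ be i.i.d. from a distribution $P_0$ supported in a compact set $\mathcal X\subset\mathbb R^{d_0}$, and let $P_n$ be the empirical distribution. As in Yi et al. (2021), labels are absorbed into the loss. A *model* is thus a continuous function $f:\mathbb R^{d_0}\to[0,M]$, which may depend on $S$ arbitrarily. Its OOD generalization error is
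$$\mathcal E_f(p,r)=\Big|\sup_{P:\ \mathsf W_p(P_0,P)\le r}Pf-P_nf\Big|,$$
where $P$ ranges over distributions on $\mathbb R^{d_0}$. Fix a robustness radius $\rho>0$.

**Definition 1** (Yi et al., 2021)**.** Let $\omega_f(x)=\max_{z\in B(x,\rho)}|f(z)-f(x)|$. The model $f$ is *$(\rho,\epsilon)$-input-robust* if $P_n\omega_f\le\epsilon$.

**Definition 2.** Let $0\le t\le\rho$. Points $y_1,\dots,y_k$ are *$t$-exposed* if
$$B(y_i,t)\not\subseteq\bigcup_{j\ne i}B(y_j,\rho)\quad\text{for every }i.$$
The *exposure number* $\Lambda_t(A)$ is the supremum of the sizes of $t$-exposed subsets of $A$. We also set $N(A)=\Pi(A,2\rho)$.

The triangle inequality gives
$$N(A)\le\Pi(A,\rho)\le\Lambda_t(A)\le\Pi(A,\rho-t).\tag{2}$$
For $\theta\in(0,1)$, put $L=\log(5/\theta)$ and
$$\Delta_t(A)=\sqrt{\frac{N(A)+(\epsilon/M)\Lambda_t(A)+L}{n}}+\frac{\Lambda_t(A)}{n}.$$
Note that $\Delta_t(S)\le\Delta_t(\mathcal X)$.

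**Theorem 1.** *Fix $0\le r\le\rho$ and $\epsilon\ge0$. With probability at least $1-\theta$, every $(\rho,\epsilon)$-input-robust model satisfies*
$$\mathcal E_f(\infty,r_0)\le\epsilon+CM\,\Delta_r(S)\qquad\text{for all }r_0\le r.$$

**Theorem 2.** *Fix $0<t\le\rho$ and $\epsilon\ge0$. With probability at least $1-\theta$, every $(\rho,\epsilon)$-input-robust model satisfies*
$$\mathcal E_f(p,r)\le\epsilon+M(r/t)^p+CM\,\Delta_t(S)\qquad\text{for all }r\ge0,\ 1\le p<\infty.$$

**Remark 1.** Theorem 1 requires $\rho\ge r$, whereas (1) takes $\rho=2r$. No smaller radius is possible. If $\rho<r$ and $P_0$ is a point mass at $x$, a loss can vanish on $B(x,\rho)$ and equal $M$ at distance $r$.

**Remark 2.** For $p=2$ and $\rho=2r/\epsilon$, the bound of Yi et al. has the non-vanishing term $\epsilon+M\epsilon$. Theorem 2 with $t=\rho/2$ gives $\epsilon+M\epsilon^2$. For the value $\epsilon+M\epsilon$, the radius $\rho=2r/\sqrt\epsilon$ is enough.

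The proofs are in Appendix A. We make three observations.

1. Take any partition of $\mathcal X$ into $K$ cells of diameter at most $\rho-r$, of which $K_S$ contain a sample. By (2), $N(S)\le\Lambda_r(S)\le K_S\le K$. So, up to the absolute constant, Theorem 1 implies (1). It also implies the bound obtained by inserting the inequality of Kawaguchi et al. (2022) into the proof of (1).
2. A remainder of $\gamma M$ is guaranteed once $n$ is a large enough multiple of
$$\frac{N+(\epsilon/M)\Lambda_r+L}{\gamma^2}+\frac{\Lambda_r}{\gamma},$$
with $N$ and $\Lambda_r$ evaluated on $\mathcal X$. When $\epsilon\le\gamma M$, the size of the shift enters only through a term of order $1/\gamma$.
3. The quantities $N(S)$ and $\Lambda_r(S)$ depend only on the training inputs. The bound therefore adapts to low-dimensional or clustered data.

### 3.2 Adversarial Training Attains a Fast Rate

Adversarial training (Madry et al., 2018) minimizes $\tilde R_n(f)=\frac1n\sum_i\max_{z\in B(x_i,\rho)}f(z)$. When this objective is small, the term $\sqrt{N/n}$ disappears.

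**Corollary 1.** *Fix $0\le r\le\rho$ and $a\ge0$. With probability at least $1-\theta$, every model with $\tilde R_n(f)\le a$ satisfies*
$$\sup_{\mathsf W_\infty(P_0,P)\le r}Pf\le a+C\sqrt{\frac{aM(\Lambda_r(S)+L)}{n}}+CM\,\frac{\Lambda_r(S)+L}{n}.$$
*For $\mathsf W_p$ with $p<\infty$ and a fixed $t\in(0,\rho]$, the same bound holds with $\Lambda_t$ in place of $\Lambda_r$ and with $M(r/t)^p$ added.*

Suppose that $T$ steps of an optimizer reach $\tilde R_n\le\epsilon_0+\tilde O(1/T)$ with high probability. This is the guarantee that Yi et al. state for multi-step SGD. For a fixed support with $\Lambda_r(\mathcal X)<\infty$, Corollary 1 then bounds the $\mathsf W_\infty$ OOD risk by $2\epsilon_0+\tilde O(1/n+1/T)$. Their Corollary 1 gives $3\epsilon_0+\tilde O(1/\sqrt n+1/T)$.

## 4 Input-Robustness Gives No Better Guarantee

### 4.1 The Bounds Are Optimal on Every Nondegenerate Support

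Fix $\mathcal X,n,r,\rho,\epsilon$ and $\theta$. Call a number $b$ *valid* if, for every $P_0$ supported in $\mathcal X$, with probability at least $1-\theta$ every $(\rho,\epsilon)$-input-robust model has $\mathcal E_f(p,r)\le b$. Let $\mathcal E_p^*$ be the infimum of the valid numbers. This is the best bound that any theorem of the form (1) could give.

**Theorem 3.** *Let $0<r\le\rho$, $0\le\epsilon\le M/2$ and $\theta\le1/100$. Let $\mathcal X$ be compact with diameter greater than $2\rho$. Then*
$$\mathcal E_\infty^*-\epsilon\ \asymp\ M\min\{1,\Delta_r(\mathcal X)\}.$$
*For $1\le p<\infty$, let $\Psi=\inf_{0<t\le\rho}\{(r/t)^p+\Lambda_t(\mathcal X)/n\}$. Then*
$$\mathcal E_p^*\ \asymp\ \epsilon+M\min\Big\{1,\ \Psi+\sqrt{\frac{N(\mathcal X)+L}{n}}\Big\}.$$
*The constants do not depend on the norm, the dimension, $\mathcal X$ or $p$.*

The proof is in Appendix B.1. The lower bounds use finitely supported distributions and smooth losses, so assuming a differentiable loss does not help.

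### 4.2 The Two Quantities Can Be Much Smaller than Covering Numbers

**Proposition 1.** *Let $\mathcal X$ have $\ell_1$-diameter at most $D$, and let $s>0$. Below, $c$ depends only on $D/s$.*

1. *In the $\ell_\infty$-norm, $\Pi(\mathcal X,s)\le\min\{(2d_0+1)^{2D/s},\ c\,d_0^{\lfloor D/(2s)\rfloor}\}$.*
2. *In the $\ell_2$-norm, $\Pi(\mathcal X,s)\le c\,d_0^{\lfloor D^2/(8s^2)\rfloor+1}$.*
3. *In the $\ell_\infty$-norm, let $\mathcal X$ be the $\ell_1$-ball of diameter $D$, and let $1\le k\le d_0$. Then $\Pi(\mathcal X,s)\ge\binom{d_0}k$ if $2ks<D$, and $\Lambda_t(\mathcal X)\ge\binom{d_0}k$ if $2k(\rho-t)<D$.*

Combining Proposition 1 with (2) and Theorems 1 and 3 gives the sharp form of (1).

**Corollary 2.** *Use the $\ell_\infty$-norm and $\rho=2r$, and let $\mathcal X$ have $\ell_1$-diameter at most $D$. With probability at least $1-\theta$, every $(2r,\epsilon)$-input-robust model satisfies*
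$$\mathcal E_f(\infty,r)\le\epsilon+cM\left(\sqrt{\frac{d_0^{\lfloor D/(8r)\rfloor}+(\epsilon/M)\,d_0^{\lfloor D/(2r)\rfloor}+L}{n}}+\frac{d_0^{\lfloor D/(2r)\rfloor}}{n}\right),$$
*where $c$ depends only on $D/r$. Suppose also that $D/(2r)\in(2,d_0)$ is not an integer, $\epsilon\le M/2$ and $\theta\le1/100$. Then on the $\ell_1$-ball of diameter $D$, this remainder, truncated at $M$, is optimal up to a factor depending only on $D/r$.*

For $\mathsf W_2$ with the $\ell_2$-norm and $\rho=2r/\epsilon$, Theorem 2 similarly gives $\epsilon+M\epsilon^2$ plus a remainder of the same form. Its exponents are $\lfloor\epsilon^2D^2/(128r^2)\rfloor+1$ and $\lfloor\epsilon^2D^2/(8r^2)\rfloor+1$, and its constant depends only on $\epsilon D/r$. We do not claim that these two exponents are exact.

**Remark 3.** The exponent $2D/r^2+1$ printed by Yi et al. changes when the data are rescaled, while the problem does not. By Corollary 2, it cannot be valid when $D/r$ is a large constant and $r\to\infty$. For $r\le1$, it is more than $4/r$ times our larger exponent.

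The exposure number can also be far below the packing number at scale $\rho-r$.

**Proposition 2.** *In the $\ell_2$-norm, let $\mathcal X=B(0,R)$, $0\le t<\rho$ and $s^2=(\rho^2-t^2)/(R(R+t))$. Then*
$$\Pi(\mathbb S^{d_0-1},s)\le\Lambda_t(\mathcal X)\le\Pi(B(0,1),s)\le(1+2/s)^{d_0}.$$

Thus $\Lambda_r=O((\rho-r)^{-d_0/2})$ as $\rho\downarrow r$. By the isodiametric inequality, a partition into cells of diameter $\rho-r$ needs at least $(2R/(\rho-r))^{d_0}$ cells. Both propositions are proved in Appendix B.

## 5 Conclusion

The OOD guarantee that follows from input-robustness alone is determined by a packing number and an exposure number. The lower bounds show that stronger worst-case guarantees need further information about the model or the distribution. We have not optimized the absolute constants. For $p<\infty$, the exact order of $\mathcal E_p^*-\epsilon$ remains open when $\epsilon$ dominates the total error.

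## Appendix A: Proofs for Section 3

Dividing the loss by $M$, we assume $M=1$ in both appendices. For $0\le t\le\rho$, define the continuous functions
$$f^{(t)}(x)=\max_{B(x,t)}f,\qquad f^+(x)=\max_{B(x,\rho)}f,\qquad f^-(x)=\min_{B(x,\rho)}f.$$

### A.1 A Bound in Expectation

The first lemma allows a dependent sample, so that we can later condition on a failure event.

**Lemma 1.** *Let $1\le L\le N\le\Lambda$ and $0\le\beta\le\alpha\le1$. Let $S=(X_1,\dots,X_n)$ be exchangeable, with density at most $e^L$ with respect to $P_0^n$. Let $f$ be selected from a countable family of models by a measurable, permutation-invariant function of $S$. Suppose that almost surely*
$$N(S)\le N,\quad\Lambda_t(S)\le\Lambda,\quad P_nf^+\le\alpha,\quad P_n(f^+-f^-)\le\beta.$$
*Then, for an absolute constant $C_0$,*
$$\Gamma:=\mathbb E\big[P_0f^{(t)}-P_nf^+\big]\le C_0\Big(\sqrt{\frac{\alpha N+\beta\Lambda}{n}}+\frac\Lambda n\Big).$$

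*Proof.* We may assume $\Gamma\ge0$ and $8\Lambda\le n$. Replacing $\alpha$ and $\beta$ by their maxima with $8\Lambda/n$ increases $\alpha N+\beta\Lambda$ by at most $16\Lambda^2/n$. So we may also assume $\beta\ge8\Lambda/n$. Set
$$\kappa=\alpha N+\beta\Lambda,\qquad\eta=\sqrt{\kappa/n}.$$
Let $J\ge1$ be the integer with $n/8<2^J\le n/4$. Let $j_0$ and $j_1$ be the least positive integers with $2^{j_0}\ge N/\alpha$ and $2^{j_1}\ge\Lambda/\beta$. Then
$$j_0\le j_1\le J,\qquad2^{j_0}\le2N/\alpha,\qquad2^{j_1}\le2\Lambda/\beta.$$

**Step 1: Level sets and their approximations.** Let $U$ be uniform on $[0,1]$ and independent of $S$. Define
$$V=\{f^+\le U\},\qquad G=\{f^{(t)}\le U\},\qquad Z=\{f^-\le U<f^+\}.$$
For a random set $E$, write
$$\mu(E)=\Pr(X_n\in E),\qquad\nu(E)=\mathbb E\,P_0(E),\qquad\sigma(E)=\mu(E)-\nu(E).$$
The joint law of $(S,f,U)$ is invariant under permutations of the sample. Hence
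$$\Gamma=\mu(V)-\nu(G),\qquad\mu(V^c)\le\alpha,\qquad\mu(Z)\le\beta.$$

Choose disjoint blocks $I_1,\dots,I_J\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ with $|I_j|=2^j$. Start from $K_0=F_0=O_0=\emptyset$ and define
$$K_j=K_{j-1}\cup\{X_i:i\in I_j,\ X_i\in V\setminus F_{j-1}\},$$
$$F_j=\Big\{x:B(x,t)\subseteq\bigcup_{y\in K_j}B(y,\rho)\Big\},\qquad O_j=\bigcup_{y\in K_j}B(y,2\rho).$$
These sets increase with $j$. Membership in them is jointly measurable, since for each number of centers it is a closed condition on $x$ and the centers. We have
$$F_j\subseteq G,\qquad F_j\subseteq O_j\subseteq V\cup Z.\tag{3}$$
The first inclusion holds because $K_j\subseteq V$, so $f\le U$ on every ball $B(y,\rho)$ with $y\in K_j$. The second is immediate. For the third, if $\|x-y\|\le2\rho$ with $y\in K_j$, the two $\rho$-balls meet. Then $f^-(x)\le f^+(y)\le U$.

**Step 2: Leave-one-out estimates.** We claim that for $0\le j\le J$,
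$$\mu(V\setminus F_j)\le\Lambda2^{-j},\qquad\mu(V\setminus O_j)\le N2^{-j}.\tag{4}$$
This is trivial for $j=0$. For $j\ge1$, call $i\in I_j\cup\{n\}$ *active* if $X_i\in V\setminus F_{j-1}$. Call an active index $i$ *uncovered* if $B(X_i,t)$ is not contained in the union of the $\rho$-balls at the other active indices.

The points at uncovered indices are distinct and $t$-exposed, so there are at most $\Lambda$ of them. Permuting the points indexed by $I_j\cup\{n\}$ changes neither $V$ nor $F_{j-1}$. Thus $n$ is uncovered with probability at most $\Lambda/(2^j+1)$. If $X_n\in V\setminus F_j$, then $n$ is active, and it is uncovered because all other active points belong to $K_j$. This proves the first bound.

For the second, call an active index *isolated* if its point is farther than $2\rho$ from the points at all other active indices. At most $N$ indices are isolated. If $X_n\in V\setminus O_j$, then $n$ is active because $F_{j-1}\subseteq O_j$, and it is isolated. The same symmetry completes the proof of (4).

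**Step 3: The approximations have small entropy.** Let $Y=(X_1,\dots,X_{\lfloor n/2\rfloor})$. For $i\in I_j$, put $\xi_i=\mathbf 1\{X_i\in V\setminus F_{j-1}\}$. Let $\Xi_j$ list the bits from the first $j$ blocks. Then $K_j$, $F_j$ and $O_j$ are functions of $(Y,\Xi_j)$.

A Bernoulli$(q)$ variable has entropy at most $2\sqrt{q(1-q)}$, as follows from $\log(1/q)\le(1-q)/\sqrt q$. So for a bit $\xi$ and a discrete variable $\zeta$,
$$\mathsf H(\xi\mid\zeta)\le2\sum_z\sqrt{\Pr(\xi=1,\zeta=z)\Pr(\xi=0,\zeta=z)}.$$
For $i\in I_j$, let $\zeta$ record which of $F_{j-1}$, $O_{j-1}\setminus F_{j-1}$ and $O_{j-1}^c$ contains $X_i$. This is a function of $(Y,\Xi_{j-1})$. Exchanging $i$ and $n$ lets us apply the bounds on $\mu$ to $X_i$.

- In the first region, $\xi_i=0$.
- In the second, $\xi_i=1$ implies $X_i\in V\setminus F_{j-1}$, and $\xi_i=0$ implies $X_i\in Z$ by (3). These events have probabilities at most $\Lambda2^{1-j}$ and $\beta$.
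- In the third, $\xi_i=1$ implies $X_i\in V\setminus O_{j-1}$, and $\xi_i=0$ implies $X_i\notin V$. These events have probabilities at most $N2^{1-j}$ and $\alpha$.

Therefore
$$\mathsf H(\xi_i\mid Y,\Xi_{j-1})\le2\big(\sqrt{\beta\Lambda}+\sqrt{\alpha N}\big)2^{(1-j)/2}\le4\sqrt{\kappa2^{-j}}.$$
The chain rule and subadditivity of entropy give
$$\mathsf H(\Xi_j\mid Y)\le\sum_{l\le j}4\sqrt{\kappa2^l}\le14\sqrt{\kappa2^j}.\tag{5}$$

**Step 4: Decoupling.** Let $X'$ consist of the last $m=\lceil n/2\rceil$ points, and let $\mathcal L$ denote a conditional law. Then
$$\begin{aligned}
m\,\mathbb E\,\mathrm{KL}\big(\mathcal L(X_n\mid Y,\Xi_j)\,\|\,P_0\big)
&\le\mathbb E\,\mathrm{KL}\big(\mathcal L(X'\mid Y,\Xi_j)\,\|\,P_0^m\big)\\
&=\mathbb E\,\mathrm{KL}\big(\mathcal L(X'\mid Y)\,\|\,P_0^m\big)+\mathsf I(X';\Xi_j\mid Y)\\
&\le L+\mathsf H(\Xi_j\mid Y).
\end{aligned}$$
The first line uses superadditivity of relative entropy with respect to a product measure, and symmetry among the last $m$ points. The last line uses the chain rule and $\mathrm{KL}(\mathcal L(S)\|P_0^n)\le L$.

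For $j\ge j_0$ we have $L\le N\le\sqrt{\kappa2^j}$. By (5), the relative entropy of $\mathcal L(Y,\Xi_j,X_n)$ with respect to $\mathcal L(Y,\Xi_j)\otimes P_0$ is then at most
$$\delta_j^2:=30\sqrt{\kappa2^j}/n.$$
Relative entropy dominates the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$. So every set $E$ determined by $(Y,\Xi_j)$ satisfies $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le\delta_j$, and hence
$$|\sigma(E)|\le2\delta_j\sqrt{\min\{\mu(E),\nu(E)\}}+\delta_j^2\qquad(j_0\le j\le J).\tag{6}$$

The sequence $\delta_j$ grows like $2^{j/4}$, and $\delta_j2^{-j/2}$ decays like $2^{-j/4}$. The choices of $J$, $j_0$ and $j_1$ give $\delta_J^2\lesssim\eta$, $\alpha\delta_{j_0}^2\lesssim\eta^2$ and $\beta\delta_{j_1}^2\lesssim\eta^2$. Summing geometric series yields
$$\sum_{j\le J}\delta_j\lesssim\sqrt\eta,\qquad\sum_{j\le J}\delta_j^2\lesssim\eta,\qquad\delta_{j_0}\sqrt\alpha\lesssim\eta,\qquad\sqrt\beta\sum_{j\le j_1}\delta_j\lesssim\eta,\tag{7}$$
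$$\sum_{j\ge j_0}\delta_j\sqrt{N2^{-j}}\lesssim\delta_{j_0}\sqrt\alpha\lesssim\eta,\qquad\sum_{j\ge j_1}\delta_j\sqrt{\Lambda2^{-j}}\lesssim\delta_{j_1}\sqrt\beta\lesssim\eta.\tag{8}$$

**Step 5: The coarse chain.** Since $\sigma$ is additive and $\sigma(\mathbb R^{d_0})=0$,
$$\sigma(F_{j_1})=-\sigma(O_{j_0}^c)+\sum_{j_0<j\le j_1}\sigma(O_j\setminus O_{j-1})-\sigma(O_{j_1}\setminus F_{j_1}).$$
By (3) and (4),
$$\mu(O_{j_0}^c)\le2\alpha,\qquad\mu(O_j\setminus O_{j-1})\le\beta+N2^{1-j},\qquad\mu(O_{j_1}\setminus F_{j_1})\le2\beta.$$
Applying (6) to each term and summing with (7) and (8), we obtain $|\sigma(F_{j_1})|\lesssim\eta$.

**Step 6: The fine chain.** By (4), $\mu(V)\le\mu(F_j)+\Lambda2^{-j}$. By (3), $\nu(G)=\nu(F_j)+\nu(G\setminus F_j)$. Subtracting gives
$$\Gamma+\nu(G\setminus F_j)\le\sigma(F_j)+\Lambda2^{-j}.\tag{9}$$
Let $\sigma^*=\max_{j_1\le j\le J}|\sigma(F_j)|$. Because $\Gamma\ge0$, inequality (9) implies that for $j_1<j\le J$,
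$$\nu(F_j\setminus F_{j-1})\le\nu(G\setminus F_{j-1})\le\sigma^*+\Lambda2^{1-j}.$$
Using (6), Step 5, (7) and (8),
$$\sigma^*\le|\sigma(F_{j_1})|+\sum_{j_1<j\le J}\Big(2\delta_j\sqrt{\sigma^*+\Lambda2^{1-j}}+\delta_j^2\Big)\lesssim\eta+\sqrt{\eta\,\sigma^*}.$$
Thus $\sigma^*\lesssim\eta$. Finally, (9) with $j=J$ gives $\Gamma\le\sigma^*+8\Lambda/n$. ∎

### A.2 A Uniform Bound in High Probability

We need the concentration inequality for configuration functions (Boucheron et al., 2000). Consider a property of finite sequences that passes to subsequences. Let $Q$ be the largest length of a subsequence of $n$ independent variables that has the property. Then for $u>0$,
$$\Pr(Q\ge\mathbb EQ+u)\le e^{-u^2/(2\mathbb EQ+2u/3)},\qquad\Pr(Q\le\mathbb EQ-u)\le e^{-u^2/(2\mathbb EQ)}.$$
Taking $u=\mathbb EQ+2L$ and $u=\mathbb EQ/2+L$, respectively, shows that with probability at least $1-2e^{-L}$,
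$$Q\le2\mathbb EQ+2L\le4Q+6L.\tag{10}$$
Both $N(S)$ and $\Lambda_t(S)$ have this form. They are measurable because being separated and being exposed are open conditions.

**Lemma 2.** *Let $S$ be i.i.d. from $P_0$. Fix $0\le t\le\rho$, $0\le\beta\le\alpha\le1$ and $L\ge1$. With probability at least $1-5e^{-L}$, every model with $P_nf^+\le\alpha$ and $P_n(f^+-f^-)\le\beta$ satisfies*
$$P_0f^{(t)}\le P_nf^++C\Big(\sqrt{\frac{\alpha(N(S)+L)+\beta\Lambda_t(S)}{n}}+\frac{\Lambda_t(S)+L}{n}\Big).$$

*Proof.* Put
$$N=2\mathbb EN(S)+2L,\qquad\Lambda=2\mathbb E\Lambda_t(S)+2L,$$
so that $L\le N\le\Lambda$. Put $\alpha'=\min\{1,\alpha+1/n\}$ and $\beta'=\min\{1,\beta+1/n\}$. Let $b$ be the bound of Lemma 1 with parameters $\alpha',\beta',N,\Lambda$. Fix a sequence of models that is dense for uniform convergence on the compact set $\mathcal X+B(0,\rho)$.

Let $\Omega$ be the event that $N(S)\le N$, that $\Lambda_t(S)\le\Lambda$, and that some model in the sequence satisfies
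$$P_nf^+\le\alpha',\qquad P_n(f^+-f^-)\le\beta',\qquad P_0f^{(t)}-P_nf^+>b.$$
This event is measurable and permutation-invariant. Suppose $\Pr(\Omega)\ge e^{-L}$. Condition on $\Omega$ and select the first such model. All hypotheses of Lemma 1 then hold, but $\Gamma>b$, a contradiction. Hence $\Pr(\Omega)<e^{-L}$.

With probability at least $1-5e^{-L}$, the event $\Omega$ fails and (10) holds for both $N(S)$ and $\Lambda_t(S)$. By density, every model in the statement then has $P_0f^{(t)}-P_nf^+\le b$. Moreover, $N\le4N(S)+6L$ and $\Lambda\le4\Lambda_t(S)+6L$. Substitute these into $b$ and use $\beta L\le\alpha L$. The increments $1/n$ in $\alpha'$ and $\beta'$ contribute at most $C\Lambda/n$. ∎

### A.3 Proofs of Theorems 1 and 2 and Corollary 1

For any coupling $(X,Y)$ we have $f(Y)\le f^{(t)}(X)+\mathbf 1\{\|X-Y\|>t\}$. With Markov's inequality, this gives
$$\sup_{\mathsf W_\infty(P_0,P)\le t}Pf\le P_0f^{(t)},\qquad\sup_{\mathsf W_p(P_0,P)\le r}Pf\le P_0f^{(t)}+(r/t)^p.\tag{11}$$

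*Proof of Theorems 1 and 2.* Since $\mathcal E_f\le1$, we may assume $\epsilon\le1$ and $L\le n$. For Theorem 1, set $t=r$. An input-robust model has $P_nf^+\le P_nf+\epsilon$ and $P_n(f^+-f^-)\le2\epsilon$. Lemma 2 with $\alpha=1$ and $\beta=\min\{1,2\epsilon\}$ shows that, with probability at least $1-\theta$, all such models satisfy
$$P_0f^{(t)}\le P_nf+\epsilon+C\Delta_t(S).$$
By (11), this bounds $\sup_PPf-P_nf$ from above as claimed.

The model $1-f$ is also input-robust, and the Wasserstein ball contains $P_0$. So on the same event,
$$P_nf-\sup_PPf\le P_0(1-f)^{(t)}-P_n(1-f)\le\epsilon+C\Delta_t(S).\qquad∎$$

*Proof of Corollary 1.* We may assume $a\le1$. Since $f^-\ge0$, Lemma 2 applies with $\alpha=\beta=a$. Now use $N(S)\le\Lambda_t(S)$ and (11). ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 3

We need two lemmas. The first shows that any unused part of the budget $\epsilon$ can be converted into error. Define the *surplus* of a model $g$ by
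$$\operatorname{sur}(g)=\sup_{\mathsf W_p(P_0,P)\le r}Pg-P_ng-P_n\omega_g.$$

**Lemma 3.** *Let $P_0$ be finitely supported and $r>0$. Let $g$ be smooth with $0\le g\le1/2$ and $P_n\omega_g\le\epsilon\le1/2$. For every $\gamma>0$, some smooth $(\rho,\epsilon)$-input-robust model $f$ has $\mathcal E_f(p,r)\ge\epsilon+\operatorname{sur}(g)-\gamma$.*

*Proof.* Choose a coupling $(X,Y)$, with $X\sim P_0$ and cost at most $r$, such that $\mathbb Eg(Y)$ is within $\gamma/3$ of the supremum. Let $\xi$ be independent and uniform on $B(0,1)$, and put
$$Y'=(1-\lambda)Y+\lambda(X+r\xi),\qquad0<\lambda<1.$$
By the triangle inequality, $(X,Y')$ also has cost at most $r$. The variable $Y'$ has a density, and $\mathbb Eg(Y')\ge\mathbb Eg(Y)-\gamma/3$ for small $\lambda$.

Choose a smooth $\psi$ with values in $[0,1]$ that vanishes on the support of $P_0$ and has $\mathbb E\psi(Y')\ge1-\gamma/3$. Let $f=g+(\epsilon-P_n\omega_g)\psi$. Then $0\le f\le1$, $P_n\omega_f\le\epsilon$ and $P_nf=P_ng$. Evaluating $\mathbb Ef(Y')$ gives the claim. ∎

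**Lemma 4.** *Suppose that $k\ge1$ atoms each have mass $w>0$, with $kw\le1/2$. Let $n_i$ count the samples at atom $i$, and let $H=\sum_{i\le k}(w-n_i/n)_+$. Then*
$$\Pr\Big(H\ge\tfrac k{19}\min\{w,\sqrt{w/n}\}\Big)\ge\tfrac1{90}.$$

*Proof.* Let $s=\min\{w,\sqrt{w/n}\}$. Each summand has $L^2$-norm at most $s$, so $\mathbb EH^2\le k^2s^2$.

If $w\le1/n$, each summand has mean at least $w(1-w)^n\ge w/4$. If $w>1/n$, then $\chi=n_1-nw$ has variance $v\ge nw/2\ge1/2$, and $\mathbb E\chi^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|\chi|\ge\sqrt{v/5}$. So each summand has mean $\mathbb E|\chi|/(2n)\ge\sqrt{w/(40n)}$.

In both cases $\mathbb EH\ge ks/\sqrt{40}$. The Paley–Zygmund inequality yields $\Pr(H\ge\mathbb EH/3)\ge\frac49\cdot\frac1{40}$. ∎

*Proof of Theorem 3.* Write $N=N(\mathcal X)$ and $\Lambda_t=\Lambda_t(\mathcal X)$. The diameter assumption gives $\Lambda_t\ge N\ge2$.

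The upper bounds follow from Theorems 1 and 2 and $\mathcal E_p^*\le1$. For $p<\infty$, we also use $\sqrt{\epsilon\Lambda_t/n}\le\epsilon+\Lambda_t/n$.

For the lower bounds, Lemma 3 reduces the task to the following. To prove $\mathcal E_p^*-\epsilon\ge b$, it suffices to find a finitely supported $P_0$ such that, with probability greater than $\theta$, some $g$ as in that lemma has surplus at least $b$. In the constructions that use Lemma 4, $I$ denotes the set of $i\le k$ with $n_i/n<w$.

**(a) The packing term, for every $p$.** Take $k+1=N$ points $y_i$ with pairwise distances greater than $2\rho$. Give the first $k$ mass $w=1/(2k)$ each, and give the last mass $1/2$. The balls $B(y_i,\rho)$ are disjoint. Let $g$ equal $1/2$ on those with $i\in I$ and $0$ on the others. Then $P_n\omega_g=0$ and $\operatorname{sur}(g)\ge P_0g-P_ng=H/2$. Lemma 4 gives
$$\mathcal E_p^*-\epsilon\gtrsim\min\{1,\sqrt{N/n}\}.$$

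**(b) The confidence term, for every $p$.** Let $m=\min\{\log(1/\theta),n\}$. We show that $\mathcal E_p^*-\epsilon\gtrsim\sqrt{m/n}$. If $m<16$, this follows from (a).

Otherwise, let $P_0$ be uniform on two points at distance greater than $2\rho$. Let $g$ equal $1/2$ on the first $\rho$-ball and $0$ on the second. Put $h=\sqrt{m/(8n)}$ and $E=\{n_1/n\le(1-h)/2\}$.

If the first atom had mass $1/2-h$, Chebyshev's inequality would give $E$ probability at least $1-8/m\ge1/2$. The likelihood ratio of that sample law with respect to $P_0^n$ has second moment $(1+4h^2)^n$. By Cauchy–Schwarz,
$$P_0^n(E)\ge\tfrac14(1+4h^2)^{-n}\ge\tfrac14e^{-m/2}>\theta.$$
On $E$ we have $\operatorname{sur}(g)\ge h/4$. Since $L\le2\log(1/\theta)$, this gives the lower bound $\min\{1,\sqrt{L/n}\}$ up to a constant.

**(c) The exposure terms.** Fix $0<t\le\rho$ and put $k=\min\{\Lambda_t-1,n\}$. Choose $t$-exposed points $y_1,\dots,y_{k+1}\in\mathcal X$, and points
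$$z_i\in B(y_i,t)\setminus\bigcup_{j\ne i}B(y_j,\rho).$$
The removed set is closed, so we may take $z_i\ne y_i$. The $z_i$ are distinct because $t\le\rho$.

Choose smooth bumps $\phi_i$ with values in $[0,1]$, disjoint supports and $\phi_i(z_i)=1$. Make them narrow enough that $\phi_i$ vanishes at $y_i$ and on $B(y_j,\rho)$ for $j\ne i$. Give $y_1,\dots,y_k$ mass $w$ each, with $w$ chosen below, and give the remaining mass to $y_{k+1}$. For $g=\frac12\sum_{i\in I}\phi_i$,
$$P_ng=0,\qquad P_n\omega_g=\frac12\sum_{i\in I}\frac{n_i}n.$$

For $p=\infty$, take $t=r$ and $w=\max\{\epsilon/k,1/(2n)\}$, so that $kw\le1/2$. If $w=\epsilon/k$, then $P_n\omega_g\le\epsilon/2$. If $w=1/(2n)$, then $I$ consists of unseen atoms and $P_n\omega_g=0$. Moving each $y_i$ with $i\in I$ to $z_i$ shows that $\operatorname{sur}(g)\ge H/2$. Also,
$$k\min\{w,\sqrt{w/n}\}\ge k\sqrt{\frac w{2n}}=\max\Big\{\sqrt{\frac{\epsilon k}{2n}},\frac k{2n}\Big\}.$$
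Lemma 4 gives
$$\mathcal E_\infty^*-\epsilon\gtrsim\min\Big\{1,\sqrt{\frac{\epsilon\Lambda_r}n}+\frac{\Lambda_r}n\Big\}.$$
Together with (a) and (b), this proves the first assertion.

For $p<\infty$, take $w=1/(2n)$. Then $P_n\omega_g=0$, and the atoms in $I$ have total mass $H$. Moving a mass $\min\{H,(r/t)^p\}$ from these atoms to their points $z_i$ has cost at most $r$. Hence
$$\mathcal E_p^*-\epsilon\gtrsim\min\{1,(r/t)^p,\Lambda_t/n\}\qquad(0<t\le\rho).\tag{12}$$

**(d) The term $\Psi$.** Let $P_0$ be a point mass at $y$. Let $g$ vanish on $B(y,\rho)$ and equal $1/2$ at a point at distance $\rho'>\rho$ from $y$. Moving mass $(r/\rho')^p$ to that point and letting $\rho'\downarrow\rho$ gives $\mathcal E_p^*-\epsilon\ge\frac12(r/\rho)^p$.

If $(r/\rho)^p\ge\Psi/2$, this is at least $\Psi/4$. Otherwise, choose $t<\rho$ with $(r/t)^p=\Psi/2$. This is possible because $\Psi$ is finite by (2) and compactness. The definition of $\Psi$ forces $\Lambda_t/n\ge\Psi/2$, so (12) gives $\mathcal E_p^*-\epsilon\gtrsim\min\{1,\Psi\}$. Together with (a) and (b), this proves the second assertion. ∎

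### B.2 Proof of Proposition 1

For the first two parts, rescale so that $s=1$. Let $\mathcal Y\subseteq\mathcal X$ be a finite set with pairwise distances greater than $1$. Translate so that $0\in\mathcal Y$. Then $\|x\|_1\le D$ on $\mathcal Y$.

In the $\ell_\infty$ case, rounding to the nearest integer vector is injective on $\mathcal Y$. The rounded vectors have $\ell_1$-norm at most $2D$, so $|\mathcal Y|\le(2d_0+1)^{2D}$.

For the sharper exponents, put $k=\lfloor D/2\rfloor$ in part 1 and $k=\lfloor D^2/8\rfloor+1$ in part 2. Choose a small $\eta\in(0,1/2)$, depending only on $D$, so that $R=D/2+3\eta$ satisfies:

- in part 1, $R/(k+1)\le1-\eta$;
- in part 2, $2b^2<(1-\eta)^2$, where $b=R/(2\sqrt k)+\sqrt{D\eta}$.

Let $X$ be uniform on $\mathcal Y$, and define
$$Q=\{a:\mathbb E|X_a|>\eta^2/D\},\qquad A(x)=\{a\notin Q:|x_a|>\eta\},\qquad m(x)=\sum_{a\in A(x)}|x_a|.$$
Then $|Q|\le D^2/\eta^2$ and $|A(x)|\le D/\eta$. Checking each coordinate shows that
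$$\|x-y\|_1\ge\sum_{a\in A(x)}(|x_a|-2|y_a|)+\sum_{a\in A(y)}(|y_a|-2|x_a|).$$
Averaging over independent uniform $x,y\in\mathcal Y$ gives $D\ge2\mathbb Em(X)-4\eta$. By Markov's inequality, at least a fraction $\eta/R$ of the points have $m(x)\le R$. It suffices to count these points.

Let $T(x)$ consist of the $k$ coordinates in $A(x)$ of largest magnitude, or all of $A(x)$ if it has fewer than $k$ elements. Group the points first by $T(x)$. Then subdivide so that, within each group, the restrictions to $Q\cup T(x)$ have Euclidean diameter at most $\eta$. This makes at most $c\,d_0^k$ groups. Call the restriction of $x$ to the remaining coordinates its *tail*. We show that each group has size bounded in terms of $D$.

In part 1, all tail entries have magnitude at most $\max\{\eta,R/(k+1)\}\le1-\eta$. Two points $x,y$ of one group differ by more than $1$ in some tail coordinate. There they have opposite signs and magnitudes above $\eta$, so this coordinate lies in $A(x)\cap A(y)$. The subcubes
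$$\{u\in\{\pm1\}^{d_0}:u_a=\operatorname{sign}x_a\text{ for all }a\in A(x)\}$$
are therefore disjoint within a group. Each has relative size at least $2^{-D/\eta}$, so the group has at most $2^{D/\eta}$ points.

In part 2, suppose $A(x)\setminus T(x)$ is nonempty, and let $v$ be the smallest magnitude on $T(x)$. The entries on $A(x)\setminus T(x)$ have squared norm at most $v(R-kv)\le R^2/(4k)$. The tail entries outside $A(x)$ always have squared norm at most $D\eta$. So each tail has norm at most $b$. The tails $u_1,\dots,u_h$ of one group are more than $1-\eta$ apart, whence
$$h(h-1)(1-\eta)^2\le\sum_{i,j}\|u_i-u_j\|_2^2\le2h^2b^2.$$
Since $2b^2<(1-\eta)^2$, this bounds $h$.

For part 3, center the ball at $0$. For each $k$-element set $T$ of coordinates, put
$$y_T=\frac D{2k}\mathbf 1_T,\qquad z_T=y_T+t\mathbf 1_T.$$
If $T\ne T'$, then $\|y_T-y_{T'}\|_\infty=D/(2k)$ and $\|z_T-y_{T'}\|_\infty=D/(2k)+t$. Both lower bounds follow. ∎

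### B.3 Proof of Proposition 2

Let $y_i\in B(0,R)$ be $t$-exposed. Choose $z_i\in B(y_i,t)$ with $\|z_i-y_j\|>\rho$ for all $j\ne i$. For $i\ne j$,
$$2\langle y_i-y_j,z_i-z_j\rangle=\|y_j-z_i\|^2+\|y_i-z_j\|^2-\|y_i-z_i\|^2-\|y_j-z_j\|^2>2(\rho^2-t^2).$$
Following the change of variables of Minty (1962), set
$$u_i=\frac12\Big(\frac{y_i}R+\frac{z_i}{R+t}\Big)\in B(0,1).$$
The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives $\|u_i-u_j\|^2>s^2$. This proves the middle inequality. The last one is the usual volume bound.

Conversely, let $u_i$ be unit vectors with pairwise distances greater than $s$. Put $y_i=Ru_i$ and $z_i=(R+t)u_i$. Then $\|z_i-y_i\|=t$, and for $j\ne i$,
$$\|z_i-y_j\|^2=t^2+R(R+t)\|u_i-u_j\|^2>\rho^2.$$
So the points $y_i$ are $t$-exposed. ∎
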